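# How Small a Neural Network Can Be and Still Learn Like Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many parameters a ReLU network needs for stochastic gradient descent (SGD) to reach zero loss on every separated training set. Jiang (2019) argued that SGD succeeds as long as a *disparity matrix* keeps full rank during training. We establish this condition, instead of assuming it, at essentially the smallest possible model size. For $T$ inputs in $[0,1]^K$ with separation $\delta$, we construct a network with
$$T+K+O\big(\sqrt T\log^6T+\log(K/\delta)\big)$$
parameters and a random initialization that does not depend on the data. With high probability, SGD on all parameters with one constant step size keeps the disparity matrix well conditioned and converges geometrically, at an inverse-polynomial rate, for all bounded real labels. Conversely, every ReLU network needs $T+K+\sqrt{2T}-O(\log T)$ parameters merely to represent such labels. Thus both the leading constant and the exponent of the second-order term are optimal. We also show that $T+o(T)$ parameters, plus the same terms in $K$ and $\delta$, suffice for fully connected networks.

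## 1 Introduction

Neural networks are trained by applying first-order methods to a non-convex objective, and yet they routinely fit their training data. Jiang (2019) proposed an explanation. The objective is convex in a *canonical* space of functions, and its gradients there and in the *literal* space of weights are linked by a disparity matrix. The main theorem of that paper states that, for a large enough network, SGD reaches zero loss if the initial model and the step sizes are chosen so that this matrix keeps full rank. Its size requirement is at least the number $T$ of samples. The existence of such a choice is supported only heuristically, for networks far larger than $T$, and no rate is given.

Much work has since reduced the size at which convergence can be proved. The first guarantees required widths polynomial in $T$ (Allen-Zhu et al., 2019; Du et al., 2019). Later ones require a layer of at least $T$ neurons (Nguyen and Mondelli, 2020; Nguyen, 2021; Razborov, 2022), and mean-field analyses concern the limit of large width (Chizat and Bach, 2018; Petit et al., 2026).

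For random or generic inputs, nearly linear size suffices. Ge et al. (2019) use $O(T)$ parameters and polynomial activations. Daniely (2020) fits most of a random sample with $T\,\mathrm{polylog}\,T$ parameters. Bombari et al. (2022) reach zero loss with about $T\log^8T$ parameters, from a duplicated and rescaled initialization. Zhang et al. (2021) use about $2T$ parameters in a constrained problem, without a convergence theorem.

For worst-case inputs, the closest result we know is that of Kawaguchi and Huang (2019), who use $O(T\log T)$ parameters at fixed depth and input dimension. Only their output layer is updated, and their iteration count depends on the norm of an interpolating solution, which is not estimated. Even the constructions that fit real labels without training lose a constant factor (e.g., Yun et al., 2019). Labels from a finite set are a different problem and need fewer parameters (Park et al., 2021; Vardi et al., 2022; Yang and Yang, 2026).

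In this paper, we remove the logarithmic and constant factors for worst-case inputs, with polynomial running time, and we identify the next term. By Theorems 1 and 3, whenever $\log(K/\delta)\le\sqrt T$, the least size $M$ at which SGD fits all $\delta$-separated training sets satisfies
$$\sqrt{2T}-O(\log T)\;\le\; M-T-K\;\le\; O(\sqrt T\log^6T).$$
The least size at which zero-loss weights exist at all lies in the same window. As in Jiang's theorem, we are free to choose the initial model. Ours is structured, but it is drawn without seeing the inputs or the labels.

The difficulty is that the disparity matrix is nearly square, while only about $\sqrt T$ parameters can be spent on randomizing it. Our main tool, Lemma 5, bounds the least singular value of such a matrix using only four-wise independence across the samples.

## 2 Problem Formulation

We are given inputs $x_1,\dots,x_T\in[0,1]^K$ and labels $y_t\in[-1,1]$. The inputs are *$\delta$-separated*, for $0<\delta\le1$, if $\|x_s-x_t\|_\infty\ge\delta$ whenever $s\ne t$. The objective is
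$$Q(w)=\sum_{t=1}^T l\big(y_t,f_w(x_t)\big).$$
The loss is continuously differentiable in its second argument, $l(y,y)=0$, and for some $\mu\in(0,1]$,
$$\mu\min(|r|,1)\le \operatorname{sign}(r)\,\partial_2 l(y,y+r)\le|r|.\tag{1}$$
Examples are $r^2/2$, the Huber loss and $\log\cosh r$.

Throughout, $C$ denotes absolute constants and $T$ exceeds an absolute constant. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product.

### 2.1 Literal Model Space

A ReLU network is a directed acyclic graph with $K$ inputs, hidden neurons with activation $\sigma(s)=\max(s,0)$, and one linear output. Each edge has its own weight. The vector $w\in\mathbb R^M$ lists *all* weights and biases, and none is shared or frozen.

Our constructions are layered, meaning that edges join only consecutive layers. The weights joining the last two hidden layers form the *core*. The *gain* of a weight vector is $\prod_j(3+\nu_j)$, where $\nu_j$ is the largest $\ell_1$ norm of the incoming weights and bias of a neuron in layer $j$.

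> **Algorithm 1 (SGD).** Draw $w^{(0)}$. In each epoch, partition $\{1,\dots,T\}$ into minibatches in any way. For each minibatch $B$, in any order, set
> $$w^{(k+1)}=w^{(k)}-h\sum_{t\in B}\nabla_w\, l\big(y_t,f_{w^{(k)}}(x_t)\big).$$

### 2.2 Canonical Model Space

Jiang (2019) describes a function by $N\ge T$ of its Fourier coefficients. Since $Q$ depends only on the values at the samples, we use instead the coordinates
$$\theta(w)=\big(f_w(x_1),\dots,f_w(x_T)\big)\in\mathbb R^T.$$
This space has the least admissible dimension, $N=T$, and involves no truncation error.

### 2.3 Relating the Two Spaces

The *disparity matrix* $H(w)\in\mathbb R^{M\times T}$ is the transposed Jacobian of $\theta$, so that $\nabla_wQ=H(w)\nabla_\theta Q$.

Full rank at every iterate does not by itself imply convergence to zero loss. Take $T=M=1$, $\theta(w)=w^2-w^4$, $y=-1$ and the loss $r^2/2$. With $w^{(0)}=h=0.1$, the iterates decrease to $0$ and $H(w^{(k)})\neq0$ for all $k$. However, $Q\to1/2$, although zero loss is attainable. We therefore bound the singular values of $H$ uniformly in time.

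## 3 Main Results

### 3.1 Learning in Canonical Space

Fix
$$\Lambda=T^5,\qquad a=\frac{\mu^2}{64\Lambda^{11}},\qquad \eta=\frac1{4\Lambda^2}.$$
Our first lemma is a version of the lazy-training argument (Chizat et al., 2019) that allows arbitrary minibatches.

**Lemma 1.** *Let $F:\mathbb R^M\to\mathbb R^T$ be continuously differentiable near the ball $|z|\le a^{-2}$, with Jacobian $J(z)$ and $F(0)=0$. Suppose that $J(0)$ has $T$ singular values in $[1/\Lambda,\Lambda]$, and that $\|J(z)-J(0)\|\le a$ on the ball. Apply Algorithm 1 to $\sum_tl(y_t,F_t(z))$, starting at $0$ with step size $\eta$. Then the iterates stay in the ball and converge, and the loss after $n$ epochs is at most $\Lambda^5(1-a)^n$.*

**Proof:** Put $G=J(0)J(0)^\top$, $r=F(z)-y$ and $V=r^\top G^{-1}r$. Then $\Lambda^{-2}|r|^2\le V\le\Lambda^2|r|^2$, and initially $V\le\Lambda^3$.

Consider a step inside the ball. Let $g$ hold the loss derivatives on the minibatch and zeros elsewhere. By (1), $r\cdot g\ge|g|^2$. Averaging $J$ along the step gives
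$$r^+=r-\eta(G+E)g,\qquad \|E\|\le3a\Lambda.$$
Since $|G^{-1/2}(G+E)g|\le2\Lambda|g|$,
$$V^+\le V-2\eta|g|^2+6\eta a\Lambda^2\sqrt V|g|+\eta|g|^2\le(1+5a^2\Lambda^2)V-\tfrac\eta2|g|^2.$$

Now take an epoch that starts at a value $V_0\le\Lambda^3$, and let $A$ be the sum of $|g|^2$ over its steps. There are at most $T$ steps, so $V\le2V_0$ throughout, and
$$V_{\rm end}\le(1+10a^2\Lambda^3)V_0-A/(8\Lambda^2).$$
In particular $|r|\le\Lambda^3$, so $|g_t|\ge\mu\Lambda^{-3}|r_t|$ when sample $t$ is visited. Each step changes $r$ by at most $|g|$, hence by at most $\sqrt{TA}$ over the epoch. At the start of the epoch, therefore, $|r_t|\le2\Lambda^3\sqrt A/\mu$ for every $t$. This gives $V_0\le4\Lambda^9A/\mu^2$, and so
$$V_{\rm end}\le(1+10a^2\Lambda^3-2a)V_0\le(1-a)V_0.$$

Each step of the epoch has length at most $2\Lambda\eta|r|\le\sqrt{V_0}$. This bound uses only the point where the step starts. By induction on the steps, the total length travelled is at most
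$$T\Lambda^{3/2}\sum_{n\ge0}(1-a)^{n/2}\le2\Lambda^{5/2}/a<a^{-2}.$$
Thus the iterates stay in the ball and converge. Finally, (1) bounds the loss by $|r|^2/2\le\Lambda^2V$. ∎

### 3.2 From Canonical Space to Literal Space

Call a weight vector $v$ of a layered network *$P$-regular* for the given inputs if:

- **(R1)** $\theta(v)=0$.
- **(R2)** $M\le P$, the gain is at most $P$, and every hidden pre-activation at every $x_t$ has absolute value at least $1/P$.
- **(R3)** The submatrix of $H(v)$ formed by the core rows has $T$ singular values in $[1/\Lambda,\Lambda/2]$.

We rescale such a vector to obtain the initial model. Unbalanced layer scales were used for a similar purpose by Nguyen (2021). Put $S=2P^2$ and $\alpha=4P^3/a^3$. Let $\Sigma$ be the diagonal map that multiplies the weights and biases entering the penultimate hidden layer by $S$, divides the core by $S$, and multiplies the output weights and bias by $\alpha$.

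**Lemma 2.** *Let $v$ be $P$-regular. Run Algorithm 1 from $w^{(0)}=\Sigma v$ with $h=\eta/(\alpha S)^2$. Then every $H(w^{(k)})$ has rank $T$ and condition number at most $4\Lambda^2$. The iterates converge, and $Q\le\Lambda^5(1-a)^n$ after $n$ epochs.*

**Proof:** For each input, replace every ReLU by the identity or by zero, according to its state at $v$. The pre-activations and the output become polynomials that are affine in each single parameter. By induction over the layers, they are bounded by the gain, hence by $P$, on the $\ell_1$ ball of radius $3$ about $v$.

Their partial derivatives equal finite differences of step one. On the $\ell_1$ ball of radius $1$, first derivatives are therefore bounded by $2P$ and second derivatives by $4P$. It follows that no pre-activation changes sign within $\ell_1$ distance $1/(4P^2)$ of $v$. There the polynomials describe the true network.

Let $D=\Sigma^{-1}/S$. Its diagonal entries are $1$ on the core and at most $1/S$ elsewhere. Write $w=\Sigma v+z/(\alpha S)$. Positive homogeneity of $\sigma$ gives
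$$F(z):=\theta(w)=\alpha\,\theta(v+Dz/\alpha),\qquad J(z)=H(v+Dz/\alpha)^\top D.$$
Since $\|H(v)\|\le2P\sqrt{MT}\le S$, the non-core columns of $J(0)$ form a matrix of norm at most $1$. By (R3), the singular values of $J(0)$ lie in $[1/\Lambda,\Lambda]$.

If $|z|\le a^{-2}$, then $\|Dz/\alpha\|_1\le a/(4P^2)$, and hence
$$\|J(z)-J(0)\|\le\sqrt{MT}\cdot4P\cdot\frac a{4P^2}\le a.$$
SGD in $w$ with step size $h$ is SGD in $z$ with step size $\eta$, and $H(w)^\top=\alpha SJ(z)$. Lemma 1 completes the proof. ∎

### 3.3 When does the disparity matrix keep full rank?

It remains to draw regular weights without seeing the data. We say that a subnetwork *computes* a quantity if, at the samples, that quantity is an affine function of the subnetwork's last layer. If $|s|\ge2\gamma$, then
$$\mathbf 1[s>0]=\frac{\sigma(s+\gamma)-\sigma(s-\gamma)}{2\gamma},\tag{2}$$
and both pre-activations have absolute value at least $\gamma$.

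#### 3.3.1 Short codes and random signs

We first give each input a short binary code. Projection to a line is used by Park et al. (2021), short codes by Rajput et al. (2021), and the tent map by Telgarsky (2016). Put
$$n_0=\lceil\log_2(4K/\delta)\rceil,\qquad b=\lceil4\log_2T\rceil,\qquad\gamma=\frac{1}{T^{3}(n_0+b)}.$$

**Lemma 3.** *There is a fully connected subnetwork with random weights, $n_0+b+2$ layers, $K+O(n_0+b^3)$ parameters and all $\nu_j\le7$, with the following property. For any $\delta$-separated inputs, with probability at least $1-14T^{-2}$, it computes distinct codes $c(x_t)\in\{0,1\}^b$ through (2), and all its pre-activations at the samples have absolute value at least $\gamma$.*

**Proof:** Draw $g\in[0,1]^K$ and $u\in[0,1]$ uniformly and independently. Define
$$z_0(x)=\frac{g\cdot x}{2K}+\frac u2,\qquad z_{j+1}=2\sigma(z_j)-4\sigma(z_j-\tfrac12).$$
Then $z_j=\operatorname{dist}(2^jz_0,2\mathbb Z)$. The code consists of the bits $\mathbf 1[z_j>1/2]$ for $n_0\le j<n_0+b$.

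One neuron computes $z_0$, and each iteration uses two neurons. The last $b$ values are carried forward as $\sigma(z_j)=z_j$, and one final layer applies (2) to every $z_j-1/2$ among them. Unused edges get weight zero. This gives the stated size.

Given $g$, each $z_j(x_t)$ has density at most $2$. Except with probability $12T^{-2}$, all $z_j(x_t)$ with $j<n_0+b$ are therefore at least $2\gamma$ away from $0$ and $1/2$.

If two inputs $x,x'$ have the same code, the distance between their values doubles $b$ times, so $|z_{n_0}(x)-z_{n_0}(x')|\le T^{-4}$. One of the numbers $2^{n_0}(z_0(x)\pm z_0(x'))$ is then within $T^{-4}$ of $2\mathbb Z$. Each is conditionally uniform on an interval of length at least $2$: the sum through $u$, and the difference through a coordinate of $g$ in which $x,x'$ differ by at least $\delta$. Each event thus has probability at most $2T^{-4}$. A union bound over the pairs finishes the proof. ∎

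A *random sign of degree $d$* is the function $c\mapsto(-1)^{p(c)}$, where $p$ is a uniformly random multilinear polynomial of degree at most $d$ in $b$ variables over $\mathbb F_2$. This is an instance of the classical construction of limited independence from linear codes (Alon et al., 1986).

**Lemma 4.** *The values of a random sign of degree $d$ at distinct codes are uniform and $(2^{d+1}-1)$-wise independent. Three layers, of widths $O((b+1)^d)$, $1$ and $O((b+1)^d)$, compute it from the code with $O(d(b+1)^d)$ parameters. Their pre-activations have absolute value at least $1/4$, and the first layer can be shared by all signs.*

**Proof:** Take a nonempty set of fewer than $2^{d+1}$ codes. Split it by a non-constant coordinate, keep the smaller part, and repeat. After at most $d$ splits, one code remains. So some polynomial of degree at most $d$ equals $1$ at exactly one point of the set. The sum of $p$ over the set is therefore uniform in $\mathbb F_2$, and the product of the signs has mean zero. This proves the independence.

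Let $B\le(b+1)^d$ be the number of monomials. The first layer computes each monomial as $\mathbf 1[\sum_{j\in I}c_j-|I|+\frac12>0]$. The second layer is the neuron $\sigma(s+1)$, where $s$ is the integer sum of the monomials occurring in $p$. The third computes
$$(-1)^s=1+2\sum_{j=1}^B(-1)^j\,\mathbf 1[s-j+\tfrac12>0].$$
All these indicators use (2) with $1/4$ in place of $\gamma$. ∎

#### 3.3.2 Nearly square products of signs

The core rows of the disparity matrix will span products of two random signs. Rudelson (2012) bounded the least singular value of such row products when the factors have independent entries and the product is far from square. We need a nearly square product with much less independence.

We use the matrix Chernoff inequalities (Tropp, 2012). Let $X$ be a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $R$. Then
$$\begin{aligned}\Pr\big(\|X\|\ge u\big)&\le n\,2^{-u/R}\qquad\text{for }u\ge6\|\mathbb EX\|,\\ \Pr\big(\lambda_{\min}(X)\le\tfrac12\lambda_{\min}(\mathbb EX)\big)&\le n\,e^{-\lambda_{\min}(\mathbb EX)/(8R)}.\end{aligned}\tag{3}$$

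**Lemma 5.** *Let $m=\lceil\sqrt T\rceil$. There is an integer $q$ with $mq\le T+C\sqrt T\log^6T$ for which the following holds. Let $\psi_1,\dots,\psi_m,\phi_1,\dots,\phi_q\in\{\pm1\}^T$ be independent vectors, each with uniform four-wise independent coordinates. Let $\mathbf Z$ be the $T\times mq$ matrix with columns $\psi_i\circ\phi_j$. With probability at least $1-CT^{-2}$,*
$$|\mathbf Z^\top u|\ge\frac{|u|}{2T^3}\qquad\text{for all }u\in\mathbb R^T.$$

**Proof:** Write $\Psi=[\psi_1,\dots,\psi_m]$ and $\Gamma=\Psi\Psi^\top$. The matrix $\mathbf Z$ consists of the blocks $Z_j=\operatorname{diag}(\phi_j)\Psi$, which we add one at a time. Step 2 below is a block version of the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013). Step 3 borrows from the analysis of the randomized Kaczmarz method (Strohmer and Vershynin, 2009).

*Step 1: moments of one block.* By Hoeffding's inequality, except with probability $T^{-2}$,
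$$\Gamma_{st}^2\le8m\log T\qquad(s\ne t).\tag{4}$$

We also bound $N=\sum_{i\ne i'}(\psi_i\circ\psi_{i'})(\psi_i\circ\psi_{i'})^\top$. Fix a set $I$ of indices, and put $\Gamma'=\sum_{i'\notin I}\psi_{i'}\psi_{i'}^\top$. By (3), $\|\Gamma'\|\le6T\log T$ except with probability $T^{-3}$. The terms of $N$ with $i\in I$ and $i'\notin I$ sum to
$$\sum_{i\in I}\operatorname{diag}(\psi_i)\,\Gamma'\operatorname{diag}(\psi_i).$$
Given $\Gamma'$, these summands are independent, and each has mean $m-|I|$ times the identity. By (3), their sum has norm at most $36T\log^2T$, except with further probability $T^{-3}$. Any two indices differ in some binary digit, so $O(\log T)$ choices of $I$ cover all pairs. Hence $\|N\|\le CT\log^3T$ except with probability $T^{-2}$.

Fix a $\Psi$ that satisfies this bound and (4). We claim that, with $L=C\log^3T$, every symmetric matrix $S$ and every fresh block $Z=\operatorname{diag}(\phi)\Psi$ satisfy
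$$\mathbb E\|\tilde S\|_F^2\le Lm^2\|S\|_F^2,\qquad \mathbb E\operatorname{tr}\tilde S=0,\qquad \mathbb E(\operatorname{tr}\tilde S)^2\le Lm\|S\|_F^2,\tag{5}$$
where $\tilde S=Z^\top SZ-(\operatorname{tr}S)I_m$.

Indeed, the products $\phi(s)\phi(t)$, $s<t$, are orthonormal and have mean zero. So each entry of $\tilde S$ has variance at most $2\|S\|_F^2$. If $d$ is the diagonal of $S$, then $\|\mathbb E\tilde S\|_F^2=d^\top Nd$. This proves the first bound. The other two statements follow from (4) and the identity $\operatorname{tr}\tilde S=2\sum_{s<t}S_{st}\Gamma_{st}\phi(s)\phi(t)$.

*Step 2: all but $O(m\log^4T)$ directions.* Let $q_0=\lfloor(T-1)/m\rfloor$ and $G_j=\sum_{i\le j}Z_iZ_i^\top$. For $j\le q_0$, the kernel of $G_j$ has dimension at least $T-mj>0$. So there is a unique $\lambda_j>0$ with
$$\operatorname{tr}(G_j+\lambda_jI)^{-1}=m.$$
Put $k_j=(m+1)\lambda_j$. This sequence is non-increasing, and
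$$m(q_0-j)\le T-mj\le k_j\le k_0\le T+m\le2m^2.\tag{6}$$
We show that each block lowers $k_j$ by almost $m$.

Condition on the first $j<q_0$ blocks. Drop the index $j$, use primes for $j+1$, and write $Z=Z_{j+1}$. Set
$$R=(G+\lambda I)^{-1},\quad\beta=\operatorname{tr}R^2,\quad A=Z^\top RZ,\quad B=Z^\top R^2Z,\quad c=\frac1{m+1}.$$
The Woodbury identity gives
$$\Delta:=m-\operatorname{tr}(G'+\lambda I)^{-1}=\operatorname{tr}\big((I+A)^{-1}B\big)\ge0.$$
If $\rho_i$ are the eigenvalues of $G'\succeq G$, then also
$$\Delta=\sum_i\frac{\lambda-\lambda'}{(\rho_i+\lambda')(\rho_i+\lambda)}\le(\lambda-\lambda')\frac\lambda{\lambda'}\,\beta.$$
Consequently, every $Y$ with $0\le Y\le\Delta/(c\beta)$ satisfies
$$k'\le\frac{k^2}{k+Y}\le k-Y+\frac{Y^2}k.\tag{7}$$

Put $A_0=A-mI$ and $B_0=B-\beta I$. Convexity of $s\mapsto1/(1+s)$ gives $(I+A)^{-1}\succeq cI-c^2A_0$. Therefore $\Delta/(c\beta)\ge m+\xi-\zeta$, where
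$$\xi=\frac{\operatorname{tr}B_0}\beta-c\operatorname{tr}A_0,\qquad\zeta=\frac{c\,|\operatorname{tr}(A_0B_0)|}\beta.$$
Apply (5) to $R$ and $R^2$. Since $\|R^2\|_F\le\beta$ and $\|R\|_F\le m$, we have $\mathbb E\xi=0$ and $\mathbb E\xi^2\le4Lm$. By Cauchy–Schwarz,
$$\mathbb E\zeta\le\frac{cLm^2\|R\|_F\|R^2\|_F}\beta\le cLm^2\|R\|\le\frac{Lm^2}k.$$

Let $Y$ be $m+\xi-\zeta$ clipped to $[0,2m]$, so that (7) applies. Let $\chi(s)$ be the exponential of the value of $s$ clipped to $[-1,1]$. The function $\chi$ is $e$-Lipschitz and at most $1+s+s^2$. Using (6),
$$\mathbb E\,e^{(m-Y)/m}=\mathbb E\,\chi\Big(\frac{\zeta-\xi}m\Big)\le1+\frac{4L}m+\frac{eLm}k\le1+\frac{11Lm}k.$$
With (7) and (6), this yields
$$\mathbb E\,e^{(k'-k+m)/m}\le e^{15Lm/k}\le e^{15L/(q_0-j)}.$$
Multiplying these conditional bounds gives $\mathbb E\,e^{(k_{q_0}-k_0+mq_0)/m}\le T^{15L}$. Also $k_0-mq_0\le2m$. By Markov's inequality, $\lambda_{q_0}\le20L\log T$ except with probability $T^{-2}$.

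Let $\mathcal V$ be the span of the eigenvectors of $G_{q_0}$ with eigenvalue at most $1$. Each contributes at least $1/(1+\lambda_{q_0})$ to a trace that equals $m$. Hence
$$\dim\mathcal V\le40Lm\log T.$$

*Step 3: the remaining directions.* Condition on the first $q_0$ blocks and on this bound. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. For a fresh block $Z$, regard $X=\Pi ZZ^\top$ as an operator on $\mathcal V$. For a unit vector $v\in\mathcal V$,
$$Xv=mv+\sum_{s<t}\Gamma_{st}\phi(s)\phi(t)\,(v_t\Pi e_s+v_s\Pi e_t).$$
Thus $\mathbb EXv=mv$, and by (4),
$$\mathbb E|Xv|^2\le m^2+16m\log T\cdot\dim\mathcal V\le m^2L',\qquad L'=1+640L\log^2T.$$
With $\omega=1/(mL')$, it follows that $\mathbb E|(I-\omega X)v|^2\le1-1/L'$.

Take $r=\lceil4L'\log T\rceil=O(\log^6T)$ further blocks, and set $q=q_0+r$. Let $X_1,\dots,X_r$ be their operators, and let $\mathbf Z_*$ be the matrix formed by these blocks. Define
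$$U_j=(I-\omega X_r)\cdots(I-\omega X_{j+1}),\qquad U_r=I.$$
By independence, $\mathbb E\|U_j\|_F^2\le T(1-1/L')^{r-j}$. Except with probability $CT^{-2}$, we therefore have $\|U_0\|\le1/2$ and $\sum_{j=1}^r\|U_j\|^2\le rT^3$.

Telescoping gives $I-U_0=\omega\sum_{j=1}^rU_jX_j$. Each block has norm at most $\sqrt{mT}$. By Cauchy–Schwarz, every $v\in\mathcal V$ satisfies
$$|v|/2\le\omega\sqrt{rT^3}\,\sqrt{mT}\;|\mathbf Z_*^\top v|.$$
As $m\ge4r$ for large $T$, this gives $|\mathbf Z_*^\top v|\ge T^{-2}|v|$.

*Step 4: conclusion.* Write $u=v+v'$ with $v\in\mathcal V$ and $v'\perp\mathcal V$, and put $s=|\mathbf Z^\top u|$. The first $q_0$ blocks give $s^2\ge u^\top G_{q_0}u\ge|v'|^2$. Since $\|\mathbf Z_*\|\le\sqrt{Tmr}\le T$, the other blocks give $s\ge T^{-2}|v|-T|v'|$. Hence $|u|\le(T^3+T^2+1)s\le2T^3s$. ∎

#### 3.3.3 Networks of nearly minimal size

**Theorem 1.** *There are a layered ReLU network of depth $O(\log(TK/\delta))$ with*
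$$M\le T+K+C\big(\sqrt T\log^6T+\log(K/\delta)\big),$$
*a distribution for $w^{(0)}$, and a step size $h$, all depending only on $T,K,\delta,\mu$, with the following property. Fix any $\delta$-separated inputs. With probability at least $1-CT^{-2}$ over $w^{(0)}$, the statements below hold for Algorithm 1, simultaneously for all labels in $[-1,1]^T$, all losses satisfying (1) and all choices of minibatches.*

1. *At every iterate, $H(w^{(k)})$ has full rank $T$ and condition number at most $T^C$.*
2. *The iterates converge to a global minimum of zero loss, and after $n$ epochs*
$$Q\le T^C\exp(-\mu^2n/T^C).$$

*Moreover, $\|w^{(0)}\|_\infty$ and $1/h$ are at most $(2TK/(\delta\mu))^C$.*

**Proof:** Take $m,q$ from Lemma 5. After the subnetwork of Lemma 3, compute independent random signs $\psi_1,\dots,\psi_m,\phi_1,\dots,\phi_q$ of degree $2$. By Lemma 4, each costs $O(b^2)$ parameters. Given distinct codes, their values at the samples satisfy the hypotheses of Lemma 5.

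The penultimate hidden layer has neurons with values $u_0=1$, $u_j=\phi_j+2$ for $1\le j\le q$, and $\psi_i+2$ for $1\le i\le m$. The last hidden layer has pre-activations
$$s_i=\psi_i+\sum_{j=0}^qW_{ij}u_j\quad(1\le i\le m),\qquad s_0=1+\sum_{i=1}^m\frac{1+\psi_i}2+\sum_{j=0}^qW_{0j}u_j.$$
The output is $f=1+\sum_{i\ge1}\sigma(s_i)-\sigma(s_0)$. The number of parameters is
$$(m+1)(q+1)+O\big((m+q)b^2\big)+K+O(n_0+b^3),$$
which obeys the stated bound.

Let $v$ be this weight vector with all $W_{ij}=0$. We check that it is regular on the events of Lemmas 3 and 5.

Since $\sigma(\psi_i)=(1+\psi_i)/2$, the output vanishes at every sample. This is (R1).

The first $n_0+b+2$ layers contribute at most $10^{n_0+b+2}$ to the gain. Each of the other six contributes at most $(TK/\delta)^C$. All hidden pre-activations have absolute value at least $\gamma$. So (R2) holds with a deterministic $P=(TK/\delta)^C$.

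For (R3), write $D_{ij}=\partial f/\partial W_{ij}$ at $v$. Then $D_{0j}=-u_j$, and $D_{ij}=(1+\psi_i)u_j/2$ for $i\ge1$. Hence
$$\psi_i\phi_j=(2D_{ij}+D_{0j})-2(2D_{i0}+D_{00}).$$
Thus $\mathbf Z=H_{\rm core}^\top E$ for a matrix $E$ with $\|E\|\le5\sqrt{mq}$. By Lemma 5, the $T$-th singular value of $H_{\rm core}$ is at least $T^{-4}$. The matrix $H_{\rm core}$ has $O(T^2)$ entries, each bounded by $3$, so its norm is $O(T)$. This proves (R3).

Lemma 2 now gives all the claims. ∎

#### 3.3.4 Fully connected networks

The network above is sparse outside its core. If all consecutive layers must be fully connected, we still obtain the leading constant $1$. The construction distributes the samples into buckets, as in two-level hashing (Fredman et al., 1984) and the memorizing networks of Yun et al. (2019).

**Theorem 2.** *The conclusions of Theorem 1 also hold for a fully connected ReLU network with*
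$$M\le T+K+C\big(T^{4/5}\log^3T+\log(K/\delta)\big).$$

**Proof:** Condition on the event of Lemma 3. Let $m$ be the power of two in $[T^{3/5},2T^{3/5})$. Let $k$ be the least even integer that is at least $3\log T$, and let $d=\lceil\log_2k\rceil$. Note that $(b+1)^d=T^{o(1)}$.

Use $\log_2m$ independent signs of degree $d$ as the binary digits of a bucket index $\tau(x)\in\{0,\dots,m-1\}$. The indices of the samples are uniform and $k$-wise independent. So the $k$-th central moment of a bucket size equals the binomial one, which is at most $(C\sqrt{kT/m})^k$ by Bernstein's inequality. By Markov's inequality, except with probability $T^{-2}$, every bucket has at most
$$q=\big\lceil T/m+CT^{1/5}\sqrt{\log T}\,\big\rceil$$
samples.

Let $\phi(x)\in\{\pm1\}^p$ consist of $p=\lceil40q\log T\rceil$ further independent signs of degree $1$. Draw $g_1,\dots,g_q$ independently and uniformly from $[-1,1]^p$. The penultimate hidden layer has values $u_0=1$, $u_j=g_j\cdot\phi+p+1$ for $1\le j\le q$, and $\tau+1$. The last hidden layer and the output are
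$$s_i=\tau-i+\tfrac12+\sum_{j=0}^qW_{ij}u_j\quad(0\le i<m),\qquad f=-\tfrac14+\tfrac12\sigma(s_0)+\sum_{i\ge1}(-1)^i\sigma(s_i).$$
Set $W=0$, and add every missing edge between consecutive layers with weight zero. The last five hidden layers have widths $T^{o(1)}$, $O(p)$, $O(pb)$, $q+2$ and $m$. Thus $M\le m(q+4)+K+O(p^2b+n_0)$, as required.

Induction on $\tau$ gives $\sum_{i=0}^\tau(-1)^i(\tau-i+\frac12)=(\tau+1)/2$, which proves (R1). Condition (R2) holds as in Theorem 1.

For (R3), note that $\partial f/\partial W_{ij}$ equals $\mathbf 1[\tau\ge i]u_j$ times $\pm1$ or $1/2$. So $\mathbf 1[\tau=i]\,g_j\cdot\phi$ is a combination of at most four such derivatives, with coefficients $O(p)$. For a bucket with $s$ samples, keep the indices $1\le j\le s$. We obtain a $T\times T$ block diagonal matrix $H_{\rm core}^\top E$, with $\|E\|\le Cp\sqrt T\le T$. Its blocks are $\Phi[g_1,\dots,g_s]$, where $\Phi$ is the $s\times p$ matrix of signs in the bucket.

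By (3), $\Phi\Phi^\top\succeq(p/2)I$ in all buckets, except with probability $T^{-4}$. Fix a column $\Phi g_j$ of a block, and choose a unit vector $\nu$ orthogonal to the other columns, independently of $g_j$. Some entry of $\Phi^\top\nu$ has absolute value at least $1/\sqrt2$. Hence $|\nu^\top\Phi g_j|\le T^{-3}$ has probability at most $2T^{-3}$.

Except with probability $2T^{-2}$, each of the $T$ columns is therefore at distance at least $T^{-3}$ from the span of the others. Every row of the inverse matrix then has norm at most $T^3$. It follows that the $T$-th singular value of $H_{\rm core}$ is at least $T^{-9/2}$. The entries of $H_{\rm core}$ are bounded by $T$, so its norm is $O(T^2)$. Thus (R3) holds, and Lemma 2 applies. ∎

For smooth activations, this also proves the almost-sure rank property suggested by Jiang (2019), at the same size and for any initialization that has a density.

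**Corollary 1.** *In the architecture of Theorem 2, replace the ReLU by softplus, GELU or SiLU. Fix $\delta$-separated inputs, labels, the squared loss and a sequence of minibatches. For almost every pair $(w^{(0)},h)$, the disparity matrix has rank $T$ at every iterate.*

**Proof:** Let $\tilde\sigma$ be the new activation. As $\beta\to\infty$, the function $\tilde\sigma(\beta s)/\beta$ and its derivative converge to $\sigma$ and $\sigma'$, locally uniformly away from $0$. At a regular vector, the network with this activation therefore has a disparity matrix of rank $T$ for large $\beta$.

The factors $\beta$ can be absorbed into the weights. So for the network with activation $\tilde\sigma$, the analytic function $\det(H^\top H)$ is not identically zero. Its value at $w^{(k)}$ is analytic in $(w^{(0)},h)$, and taking $h=0$ shows that this function is not identically zero either. Its zero set is null, and so is the union of these sets over $k$. ∎

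### 3.4 When must the disparity matrix degenerate?

Each ReLU neuron has a scaling symmetry, which wastes one parameter (see, e.g., Grigsby et al., 2022). This makes the excess of order $\sqrt T$ unavoidable, for any training algorithm.

**Theorem 3.** *Suppose that $[0,1]^K$ contains $T$ points that are $\delta$-separated. Consider any ReLU network, layered or not, that on every such set of inputs can fit a set of label vectors of positive measure. Then*
$$M\ge T+K+\sqrt{2T}-2\log_2T-4.$$
*For every smaller network, there are $\delta$-separated inputs for which $H(w)$ has rank less than $T$ at every $w$ near which $\theta$ is continuously differentiable.*

**Proof:** Let $k=\min(K,\lceil\log_2T\rceil)$. If $K=k$, fix any $\delta$-separated inputs.

If $K>k$, every input coordinate must have an outgoing edge. Otherwise, we could choose $T$ vertices of the cube, two of which differ only in that coordinate, and their outputs would always agree. In this case, fix $T$ distinct inputs in $\{0,1\}^k\times\{0\}^{K-k}$, and delete the edges leaving the last $K-k$ coordinates.

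In both cases, repeatedly delete hidden neurons with no incoming parameter, since they output zero. This leaves $M'\le M-(K-k)$ parameters and some number $n$ of hidden neurons. The set of labels that can be fitted is unchanged.

Process the hidden neurons in topological order. Rescale the incoming parameter vector of each to unit length, and compensate in its outgoing weights. If that vector is zero, replace it by any unit vector and set the outgoing weights to zero. Neither operation changes the function.

The labels that can be fitted thus form a locally Lipschitz image of a manifold of dimension $M'-n$. Positive measure forces $M'\ge T+n$. On the other hand, counting the possible edges and biases gives
$$T\le M'\le(k+1)(n+1)+\frac{n(n+1)}2\le\frac{(n+k+2)^2}2.$$
So $n\ge\sqrt{2T}-k-2$, and $M\ge T+K+\sqrt{2T}-2k-2$. This proves the bound.

If $\theta$ is continuously differentiable near $w$ and $H(w)$ has rank $T$, then the image of $\theta$ contains an open set. The last statement follows. ∎

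## 4 Final Remarks

We have replaced the full-rank hypothesis of Jiang (2019) by a proof, with a geometric rate, for every separated training set and every order of the minibatches. When $\log(K/\delta)\le\sqrt T$, the size needed to train a ReLU network exceeds the size needed to represent the labels by at most $O(\sqrt T\log^6T)$ parameters.

The results have limits. The initialization is designed, and the activation patterns stay fixed during training, so we claim nothing about convergence from Gaussian initialization, feature learning or generalization. Convergence holds with probability $1-O(T^{-2})$, and condition (1) excludes losses with a flat or unattained minimum. We have not optimized the constants or the polynomial in the rate. Two questions remain open: whether the logarithms in Theorem 1 can be removed, and whether fully connected networks also attain the exponent $1/2$.
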